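\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bOne}[1]{\mathbf{1}\{#1\}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}

\title{Thompson Sampling in Centralized Matching Markets:\\ The Exact Exponent of Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
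\maketitle

\begin{abstract}
A centralized matching platform collects rankings and returns a matching that is stable for them. If players learn their preferences and rank arms by upper confidence bounds, only $O(\log T)$ of the first $T$ matchings are unstable for the true preferences, in expectation. Kong, Yin and Li (2022) asked how Thompson sampling (TS) can be used with such a platform. In this paper, we determine how fast TS can reach stability there. We allow the platform to choose any stable matching of the sampled market, using the entire history. With $N$ players and $K\ge N$ arms, the best exponent of $T$ that it can guarantee for the expected number of unstable rounds is exactly $1-1/\lfloor\min\{N+1,K\}/2\rfloor$. This is $1/2$ for three players and four arms, and it tends to one as the market grows. Stable regret behaves very differently. Unmodified TS with player-proposing Gale--Shapley has player-pessimal stable regret $O(N^2\log T/\Delta^2)$ in every market, up to a term independent of $T$, where $\Delta$ is the minimum preference gap. The arm-proposing version, previously reported to have linear regret, is sublinear whenever all means are below one, although its exponent can be arbitrarily close to one.
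\end{abstract}

\section{Introduction}

Many two-sided markets are cleared by a platform. Participants submit rankings, and the platform returns a stable matching, in which no two participants would leave their partners for each other \citep{gale1962,roth1990}. In online labor markets this happens repeatedly, and an employer learns the quality of a worker only by being matched with that worker. The submitted rankings then determine both the current allocation and what is learned for the future.

\citet{liu2020} model this process as a multi-armed bandit problem in which players learn their preferences over arms. Each player ranks the arms by upper confidence bounds (UCB), and the platform runs the Gale--Shapley (GS) algorithm. The platform never overrides a ranking in order to explore. Even so, the expected number of truly unstable rounds is logarithmic in the horizon, and hence so is each player's regret against its worst stable partner.

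Thompson sampling (TS) \citep{thompson1933} is the standard alternative to UCB. It draws a model from the posterior and acts as if that model were true. In a matching market, this means playing a stable matching of the sampled preferences. \citet{kong2022} give the first analysis of TS in matching markets, but their algorithm, CA-TS, is decentralized and does not play such matchings. It has $O(\log^2T)$ unstable rounds. For the centralized algorithm they report a three-player example with linear regret, and they leave the centralized setting open. Their example uses arm-proposing GS. A sampled market can have many stable matchings, so the example does not tell us whether the fault lies with this choice or with TS itself.

In this work, we answer this question for both of the usual performance measures.
\begin{itemize}
\item \emph{For stability, the fault lies with TS.} Let $r=\lfloor\min\{N+1,K\}/2\rfloor$. No rule for choosing among the stable matchings of the sample guarantees an exponent below $1-1/r$ for the number of unstable rounds (Theorem~\ref{thm:lower}). An explicit rule attains this exponent in every market (Theorem~\ref{thm:upper}).
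\item \emph{For stable regret, the fault lies with the proposing side.} If players propose, TS has logarithmic player-pessimal stable regret in every market, without any modification (Theorem~\ref{thm:player}). If arms propose, the regret can be almost linear. It is never linear when all means are below one, which corrects the reported example (Theorem~\ref{thm:gs}).
\end{itemize}

\paragraph{Related Work}
Bandit learning in matching markets begins with \citet{das2005}. \citet{liu2020} give the first regret bounds, including $O(NK\log T/\Delta^2)$ player-pessimal stable regret for centralized UCB. \citet{liu2021} introduce the decentralized conflict-avoiding scheme on which CA-TS is built. Algorithms that schedule their own exploration achieve logarithmic player-optimal stable regret \citep{kong2023,kong2024} and $O(K\log T/\Delta^2)$ unstable rounds \citep{basu2025}. The fixed-instance lower bounds of \citet{basu2025} and \citet{xu2026} are logarithmic. \citet{hosseini2024} compare the two proposing sides when preferences are estimated from samples, and find an advantage of arm proposals for stability. None of these works bounds the performance of a platform that must be stable for posterior samples.

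Centralized TS resembles combinatorial TS, which passes a sample to an optimization oracle. With an exact oracle the regret is logarithmic \citep{wang2018,perrault2020}, though the time-independent term can be exponential in the dimension \citep{zhang2021}. A specially designed approximation oracle can cause linear regret \citep{wang2018}, while the greedy oracle works \citep{kong2021}. Our lower bound applies to all exact oracles at once. In zero-sum games with a unique equilibrium, \citet{abe2026} show that playing the equilibrium of a sampled game gives an $O(\sqrt T)$ cumulative duality gap.

Our proofs use several earlier ideas. Comparing the probabilities of inaccurate and accurate samples is due to \citet{agrawal2013}, and \citet{wang2018} extend it to sets of coordinates. The change of measure follows \citet{lai1985}. The building block of our hard market, a proposal that is undone by the rejections it causes, appears in \citet[Example~6]{liu2020}. \citet{mai2018} and \citet{chen2019} describe the effect of promoting one entry of a preference list by a pair of rotations. Lemma~\ref{lem:short} starts from this description and shows how few promotions suffice to create a new stable pair.

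\section{Setting}\label{sec:setting}

The market has players $i\in[N]$ and arms $j\in[K]$, where $K\ge\max\{N,2\}$. We call $e=(i,j)$ a \emph{pair} and regard a matching $m$ as a set of pairs. The arm of player $i$ is $m(i)$. Each arm has a known strict ranking of all players, and everyone prefers being matched to being unmatched.

A \emph{profile} is a vector $\theta\in[0,1]^{N\times K}$. Under $\theta$, player $i$ ranks the arms by decreasing $\theta_{i,j}$, with ties broken by index. Arm $j$ is \emph{open to} $i$ in $m$ if it is unmatched or strictly prefers $i$ to its partner. The pair $(i,j)$ \emph{blocks} $m$ if $j$ is open to $i$ and $i$ prefers $j$ to $m(i)$. Let $\cM(\theta)$ be the set of stable matchings, that is, those with no blocking pair. Each of them matches all players.

The true profile $\mu$ is unknown and has distinct entries in each row. In round $t$ the platform plays a matching $A(t)$, and each $e\in A(t)$ yields an independent $\mathrm{Bernoulli}(\mu_e)$ reward. Our upper bounds extend to rewards in $[0,1]$ by the usual randomized rounding \citep{agrawal2012}.

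Let $\underline m(i)$ be the worst partner of $i$ in $\cM(\mu)$. The \emph{player-pessimal stable regret} and the \emph{instability} are
\[
R_i(T)=\EE\sum_{t=1}^T\big(\mu_{i,\underline m(i)}-\mu_{i,A(t)(i)}\big),
\qquad
U(T)=\EE\sum_{t=1}^T\bOne{A(t)\notin\cM(\mu)} .
\]
These are the two measures reported by \citet{kong2022}, who call the second one market unstability. Clearly $R_i(T)\le U(T)$. The regret bounds for centralized UCB and for CA-TS are both proved by counting unstable rounds.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:ts} is the Centralized-TS algorithm of \citet{kong2022}, with the choice of stable matching left to an \emph{oracle}. An oracle is any rule that returns an element of $\cM(\theta(t))$. It may be randomized and may use the numerical samples, the posteriors, the whole history and the horizon. We write $N_e(t)$ for the number of plays of $e$ before round $t$, and $\Pi_e^t$ for its posterior at that time.

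\begin{algorithm}[ht]
\caption{Centralized TS with an oracle}\label{alg:ts}
\begin{algorithmic}[1]
\FOR{$t=1,2,\ldots$}
\STATE For each pair $e$, let $s_e$ be its total reward so far and set $\Pi_e^t=\Beta(1+s_e,\,1+N_e(t)-s_e)$
\STATE Sample $\theta_e(t)\sim\Pi_e^t$ independently for all pairs $e$
\STATE Play the matching $A(t)\in\cM(\theta(t))$ chosen by the oracle and observe its rewards
\ENDFOR
\end{algorithmic}
\end{algorithm}

The two familiar oracles are player-proposing and arm-proposing GS. They need only the sampled rankings. To attain the optimal exponent we introduce a third one, Algorithm~\ref{alg:oracle}. It plays a rarely observed pair whenever the sample permits this. Otherwise it chooses the matching that is least threatened by any single rarely observed pair. It uses neither the horizon nor the gaps.

\begin{algorithm}[ht]
\caption{The cautious oracle in round $t$}\label{alg:oracle}
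\begin{algorithmic}[1]
\STATE Let $E_t=\{e:N_e(t)\ge\log^2t\}$
\IF{some $m\in\cM(\theta(t))$ is not contained in $E_t$}
\STATE Return such an $m$\label{line:explore}
\ELSE
\STATE Return an $m\in\cM(\theta(t))$ that minimizes (with $\max\emptyset=0$)
\[
b_t(m)=\max\Big\{\Pi^t_{i,j}\big((\theta_{i,m(i)}(t),1]\big):\ (i,j)\notin E_t,\ j\text{ is open to }i\text{ in }m\Big\}
\]
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:results}

The bounds depend on two quantities.

\begin{definition}[Gap and order]
The minimum gap and the order of the market are
\[
\Delta=\min_{i,\;j\ne j'}|\mu_{i,j}-\mu_{i,j'}|,
\qquad
r=\Big\lfloor\frac{\min\{N+1,K\}}2\Big\rfloor .
\]
Thus $r=\lceil N/2\rceil$ if $K>N$, and $r=\lfloor N/2\rfloor$ if $K=N$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $N$ and $K$ satisfy $r\ge2$, and let $\gamma>0$. There are $r+1$ markets of this size with the same arm rankings, and a number $T_0$, with the following property. For every oracle and every $T\ge T_0$, Algorithm~\ref{alg:ts} has
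\[
U(T)\ge T^{\,1-1/r-\gamma}
\]
in at least one of these markets.
\end{theorem}

\begin{theorem}\label{thm:upper}
In every market and for every $T\ge3$, Algorithm~\ref{alg:ts} with the cautious oracle satisfies
\[
U(T)\le \frac{C(NK)^3}{\Delta^3}\,T^{\,1-1/r}(\log T)^{2/r}+NK\,C_\Delta ,
\]
where $C$ is a universal constant and $C_\Delta$ depends only on $\Delta$.
\end{theorem}

The finitely many markets in Theorem~\ref{thm:lower} do not depend on $T$. Hence, for every market size,
\begin{equation}\label{eq:exponent}
\min_{\text{oracles}}\ \sup_{\text{markets}}\ \limsup_{T\to\infty}\frac{\log(1+U(T))}{\log T}=1-\frac1r .
\end{equation}

The next theorem shows that this obstruction does not apply to stable regret.

\begin{theorem}\label{thm:player}
In every market, Algorithm~\ref{alg:ts} with player-proposing GS satisfies, for every player $i$,
\[
R_i(T)\le\frac{5N(N+2)\log T}{\Delta^2}+2\Big(\frac6\Delta\Big)^{3NK}.
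\]
The same bound holds for the expected number of rounds in which some player gets an arm worse than its worst stable partner.
\end{theorem}

\begin{theorem}\label{thm:gs}
Consider Algorithm~\ref{alg:ts} with a GS oracle.
\begin{enumerate}
\item[(a)] Suppose that $\eps=\frac12\min\{\Delta,\,1-\max_e\mu_e\}$ is positive. If arms propose, then $R_i(T)\le U(T)=O(T^{1-c})$ with $c=4\eps^2/(9\log(1/\eps))$. The implied constant depends on the market.
\item[(b)] For every $\gamma>0$ there is a market with $N=3$ and $K=4$ in which arm-proposing GS gives some player $R_i(T)=\Omega(T^{1-\gamma})$. There is also one in which player-proposing GS has $U(T)=\Omega(T^{1-\gamma})$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:sketch} gives a proof sketch and the common notation. The full proofs are in Appendices~\ref{app:lower}--\ref{app:tech}.

\subsection{Discussions}

\paragraph{Hardness}
In an ordinary bandit, one optimistic sample is enough to have an arm played. In a matching market, one optimistic sample can make a matching look unstable without putting the responsible pair into any stable matching. Our hard market has $r$ such pairs, and each true stable matching is threatened by at least one of them. Apart from a small number of rounds, these pairs can be played only when all $r$ samples are optimistic together. Exploration therefore stops when the \emph{product} of $r$ posterior probabilities reaches $1/T$. Each factor is then still about $T^{-1/r}$, and so is the risk of the matching that the platform plays. UCB avoids this because its indices are optimistic simultaneously. CA-TS avoids it because a player may try an arm before the rest of the market has reacted.

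\paragraph{Scope of the bounds}
Theorem~\ref{thm:lower} concerns platforms that respect stability for the submitted samples. A platform that may override the rankings can reach logarithmic instability \citep{basu2025}. Within the class, the oracle matters a great deal. For three players and four arms, both GS oracles have worst-case exponent $1$, and the cautious oracle has exponent $1/2$. By \eqref{eq:exponent} and Theorem~\ref{thm:upper}, polylogarithmic instability can be guaranteed exactly when $N\le2$ or $N=K=3$.

\paragraph{Player-pessimal stable regret}
The algorithm in Theorem~\ref{thm:player} is the platform of \citet{liu2020} with posterior samples in place of UCB indices. So the centralized problem of \citet{kong2022} needs no new algorithm when the goal is stable regret. It does need a new analysis, since by Theorem~\ref{thm:gs}(b) counting unstable rounds cannot give the result. The leading term is $N^2\log T/\Delta^2$. For comparison, the bound for CA-TS, which has no platform, is of order $N^5K^2\rho^{-N^4}\log^2T/\Delta^2$ with a parameter $\rho<1$. Our additive term is exponential in $NK$, and we do not know how far it can be reduced.

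\section{Conclusion}

We have determined the exact exponent of instability for Thompson sampling on a centralized matching platform, for every number of players and arms. Outside the smallest markets, posterior sampling is polynomially worse than UCB, however the platform chooses among stable matchings. Nevertheless, player-proposing GS gives every player at least its worst stable partner in all but logarithmically many rounds.

The lower bound uses the independence of the samples across pairs. It is natural to ask how much correlation between the players' samples is needed to restore logarithmic instability. The exponent for many-to-one markets is also open.

\appendix

\section{Proof Sketch and Notation}\label{app:sketch}

For Theorem~\ref{thm:lower}, we build a chain of $r-1$ small markets, each with two stable matchings, linked by $r$ key pairs. When the other samples are accurate, the key pairs are played together or not at all. The main task is to show that an oracle cannot get around this by keeping other pairs poorly estimated. A change of measure at one key pair then completes the proof.

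For Theorem~\ref{thm:upper}, we show that this chain is the worst case. If optimism about the rarely observed pairs would destroy all current stable matchings, then optimism about at most $r$ of them already puts a rarely observed pair into a stable matching. The probability of a mistake is therefore controlled by the $r$-th root of the probability of exploring.

For Theorem~\ref{thm:player}, we show that in almost all rounds the played matching, even if unstable, is at least as good for every player as some true stable matching.

\paragraph{Posteriors.}
We draw an infinite reward sequence for every pair in advance, independently across pairs. The $n$-th play of $e$ reveals the $n$-th entry of its sequence. Let $\Pi_{e,n}$ be the posterior given the first $n$ entries, so that $\Pi_e^t=\Pi_{e,N_e(t)}$. Let $\PP_t$ denote probability conditional on the history before the samples of round $t$ are drawn.

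\paragraph{Accuracy.}
Given radii $\eps_e\in(0,1/2]$, the \emph{window} of $e$ is $I_e=(\mu_e-\eps_e,\mu_e+\eps_e)\cap[0,1]$. The pair $e$ is \emph{accurate} in $\theta$ if $\theta_e\in I_e$. A set of pairs or a profile is accurate if all its pairs are. Define
\[
\omega_{e,n}=\frac{1-\Pi_{e,n}(I_e)}{\Pi_{e,n}(I_e)},\qquad W_e=\sum_{n\ge0}\omega_{e,n}.
\]
The variables $W_e$ are independent, and $\EE W_e\le9\eps_e^{-3}$ by Lemma~\ref{lem:odds}.

\begin{definition}[Self-correcting profile]
Let $\cG(\theta)$ be either $\cM(\theta)$ or the set containing only the output of player-proposing GS. A profile $\theta$ is self-correcting for $\cG$ if it has a nonempty set $D$ of inaccurate pairs with the following property. Whenever $\theta'$ is obtained from $\theta$ by replacing the coordinates in $D$ with accurate values, every matching in $\cG(\theta')$ contains a pair of $D$.
\end{definition}

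Lemma~\ref{lem:correct} shows that the expected number of self-correcting samples is finite.

\paragraph{Standard radii.}
In Appendices~\ref{app:upper} and~\ref{app:player} we take $\eps_{i,j}=\max\{1,q-N\}\Delta/2$ when $j$ is the $q$-th best arm of $i$ under $\mu$. Then
\begin{equation}\label{eq:radii}
\Delta/2\le\eps_e\le1/2,\qquad\sum_e\eps_e^{-2}\le4N(N+2)/\Delta^2 .
\end{equation}
The window of each of a player's $N$ best arms lies entirely above the windows of all worse arms. By Lemma~\ref{lem:facts}(c), every accurate profile $\theta$ therefore has $\cM(\theta)=\cM(\mu)$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The markets.}
We have $2r-1\le N$ and $2r\le K$. Choose \emph{core players} $x_1,\ldots,x_r,w_2,\ldots,w_r$ and arms $a_1,\ldots,a_r,b_1,\ldots,b_r$. Every arm ranks the core players above all other players. The named arms' rankings begin as follows and are otherwise arbitrary:
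\begin{align*}
a_l&:\ w_{l+1}\succ x_l\succ x_{l+1}\succ\cdots\quad(l<r), & a_r&:\ x_r\succ\cdots,\\
b_l&:\ x_l\succ w_l\succ\cdots\quad(l>1), & b_1&:\ x_1\succ\cdots.
\end{align*}
Fix $\delta_1,\ldots,\delta_r\in(0,0.05]$ and $0<\eta<\frac12\min_l\delta_l$. The base profile $\mu$ has four kinds of pairs.
\begin{itemize}
\item The \emph{high} pairs $H_l=\{(x_l,a_{l-1}),(w_l,b_l)\}$, for $2\le l\le r$, have mean $0.9$.
\item The \emph{fallback} pairs $F_1=\{(x_1,b_1)\}$ and $F_l=\{(x_l,b_l),(w_l,a_{l-1})\}$, for $2\le l\le r$, have mean $1/2$. In each fallback pair the arm ranks the player first.
\item The \emph{key} pairs $e_l=(x_l,a_l)$, for $1\le l\le r$, have means $1/2-\delta_l$.
\item All remaining pairs are \emph{low} and have distinct means in $(0,0.1)$.
\end{itemize}
The alternative profile $\mu^l$ differs from $\mu$ only in that $e_l$ has mean $1/2+\eta$. In this section, accuracy refers to windows of radius $\eta$ around $\mu$.

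Let $T_l$ count the rounds $t\le T$ in which $(x_l,b_l)\in A(t)$ and $a_l$ is open to $x_l$. Under $\mu^l$, the pair $e_l$ blocks in all of these rounds. With $\kl$ the Bernoulli Kullback--Leibler divergence, put
\begin{gather*}
h=2\sum_{l=1}^r(\delta_l-2\eta)^2,\qquad d_l=\kl\big(\tfrac12-\delta_l,\tfrac12+\eta\big),\qquad \kappa_l=(1+\eta)\,d_l\Big(\frac1h+2400NK\Big),\\
n_0=\Big\lceil\frac{\log(20T)}h\Big\rceil,\qquad n_1=n_0+\lceil2400NK\log T\rceil .
\end{gather*}
Let $\cQ$ be the event that each key pair is played at most $n_1$ times in the first $T$ rounds.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\delta_l=\delta$ for all $l$ and $\eta=\delta^2$. As $\delta\to0$, we have $d_l\sim2\delta^2$ and $h\sim2r\delta^2$, so $\kappa_l\to1/r$. Fix $\delta$ with $\kappa_l<1/r+\gamma$. The markets are $\mu,\mu^1,\ldots,\mu^r$.

Let $m\in\cM(\mu)$. By Lemma~\ref{lem:chain}(d), $m$ contains $F_1$, and it contains $H_l$ or $F_l$ for each $l\ge2$. Take the largest $l$ with $F_l\subseteq m$. Either $l=r$, or $a_l$ holds $x_{l+1}$. In both cases $a_l$ is open to $x_l$. So every round that is stable under $\mu$ is counted by some $T_l$.

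If $U(T)\ge T/20$ under $\mu$, we are done for large $T$. Otherwise Markov's inequality gives $\sum_lT_l\ge T/2$ with probability at least $0.9$. By Lemma~\ref{lem:transfer}(a), some $l$ then satisfies $\PP_\mu(\cQ,\,T_l\ge T/(2r))\ge1/(2r)$. By Lemma~\ref{lem:transfer}(b), the instability under $\mu^l$ is at least $c'T^{1-\kappa_l}$. This exceeds $T^{1-1/r-\gamma}$ for all $T$ beyond a threshold that does not depend on the oracle.
\end{proof}

It remains to prove the lemmas. Call $m\in\cM(\theta)$ \emph{regular} if, under $\theta$, its low pairs have values below $0.2$ and its fallback and key pairs have values below $0.6$.

\begin{lemma}\label{lem:chain}
Let $m\in\cM(\theta)$ be regular.
\begin{enumerate}
\item[(a)] If $e_l\in m$, then $x_l$ prefers $a_l$ to $b_l$ under $\theta$.
\item[(b)] If $e_l\in m$, $l<r$ and $F_{l+1}$ is accurate, then $e_{l+1}\in m$.
\item[(c)] If $e_l\in m$, $l>1$ and $H_l$ is accurate, then $e_{l-1}\in m$.
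\item[(d)] If all non-key pairs and at least one key pair are accurate, then $m$ contains $F_1$, and it contains $H_l$ or $F_l$ for every $l\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every core player weakly prefers its partner to its fallback arm, since that arm ranks it first. This gives (a). It also shows that a core player whose fallback pair is accurate is not in a low pair of $m$.

(b) Player $w_{l+1}$ is not in a low pair and $a_l$ is taken, so it holds $b_{l+1}$. Player $x_{l+1}$ is not in a low pair, and $a_l$ and $b_{l+1}$ are taken, so it holds $a_{l+1}$.

(c) Accurate high pairs have values above $0.8$, so $x_l$ prefers $a_{l-1}$ to $a_l$. By stability, $a_{l-1}$ holds $w_l$ or $x_{l-1}$. In the first case $w_l$ prefers $b_l$, which is open to it because $x_l$ is elsewhere. This contradicts stability.

(d) If $e_l$ is accurate, then $x_l$ prefers $b_l$ to $a_l$, so $e_l\notin m$ by (a). By (b) and (c), $m$ contains no key pair. No core player is in a low pair. Hence $x_1$ holds $b_1$, and for $l\ge2$ the players $x_l,w_l$ share the arms $a_{l-1},b_l$.
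\end{proof}

The next lemma shows that errors in other pairs offer no lasting way to explore the key pairs.

\begin{lemma}\label{lem:allornothing}
Suppose that a regular $m\in\cM(\theta)$ contains a key pair, and that $\theta$ is not self-correcting for $\cM$. Then $m$ contains all key pairs, and $\theta_{e_l}>1/2-\eta$ for all $l$.
\end{lemma}

\begin{proof}
Let $s$ be the least index with $e_s\in m$. Let $v$ be the least index $v\ge s$ for which $F_v$ is not accurate, with $v=r+1$ if there is none. By Lemma~\ref{lem:chain}(b), $m$ contains $e_l$ for $s\le l<v$. By Lemma~\ref{lem:chain}(c), if $s>1$ then $H_s$ is not accurate. If $s=1$ and $v=r+1$, the conclusion follows from Lemma~\ref{lem:chain}(a). We show that in every other case $\theta$ is self-correcting.

Let $D$ consist of all inaccurate pairs except the $e_l$ with $s\le l<v$. It meets $H_s$ if $s>1$, and it meets $F_v$ if $v\le r$, so it is nonempty. Let $\theta'$ be obtained by giving $D$ accurate values, and let $m'\in\cM(\theta')$. The only pairs that can be inaccurate in $\theta'$ are the $e_l$ with $s\le l<v$. They belong to $m$, so their values are below $0.6$. Thus $m'$ is regular. At least one key pair lies outside this range, so Lemma~\ref{lem:chain}(d) applies to $m'$.

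For $s\le l<v$, the values of $e_l$ and $(x_l,b_l)$ are unchanged, so $x_l$ still prefers $a_l$ to $b_l$. If $F_l\subseteq m'$, stability therefore requires that $l<r$ and that $a_l$ holds $w_{l+1}$. Hence $F_{l+1}\subseteq m'$. Consequently, if $F_s\subseteq m'$, then $v\le r$ and $F_v\subseteq m'$. If $F_s\not\subseteq m'$, then $s>1$ and $H_s\subseteq m'$. In both cases $m'$ meets $D$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Fix the parameters of the markets and $c>0$. There are $c'>0$ and $T_0$ such that the following hold for every oracle and every $T\ge T_0$.
\begin{enumerate}
\item[(a)] $\PP_\mu(\cQ)\ge0.85$.
\item[(b)] If $\PP_\mu(\cQ,\,T_l\ge cT)\ge c$, then $\EE_{\mu^l}T_l\ge c'T^{1-\kappa_l}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call round $t$ \emph{exceptional} if $A(t)$ is not regular or $\theta(t)$ is self-correcting for $\cM$. A matching that is not regular contains a pair whose sample is at least $0.1$ from its mean. Apply Lemma~\ref{lem:played} with radius $0.1$ and Lemma~\ref{lem:correct} with radius $\eta$. The expected number of exceptional rounds is at most $112.5NK\log T$ plus a constant, and hence at most $120NK\log T$ for large $T$. The coefficient of $\log T$ here does not depend on $\delta_l$ or $\eta$. With probability at least $0.95$, there are at most $2400NK\log T$ exceptional rounds.

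Call round $t$ \emph{full} if all key pairs are played and all their samples exceed $1/2-\eta$. By Lemma~\ref{lem:allornothing}, key pairs are played only in exceptional or full rounds. After $n_0$ full rounds, every key pair has at least $n_0$ observations.

By the strong law of large numbers, the following holds with probability $1-o(1)$: for all $l$ and all $n\ge n_0$, the first $n$ rewards of $e_l$ have average at most $1/2-\delta_l+\eta$. Consider a round in which all key pairs have at least $n_0$ observations and their current averages satisfy these bounds. By Lemma~\ref{lem:beta} and the independence of the samples,
\[
\PP_t(\text{round $t$ is full})\le\prod_{l=1}^re^{-2n_0(\delta_l-2\eta)^2}=e^{-n_0h}\le\frac1{20T}.
\]
So the probability of more than $n_0$ full rounds is at most $0.05+o(1)$. Therefore $\PP_\mu(\cQ)\ge0.9-o(1)$.

(b) Let $Z_l$ be the log-likelihood ratio of $\mu$ to $\mu^l$ for the first $n_1$ entries of the reward sequence of $e_l$. Under $\mu$, we have $Z_l\le(1+\eta)n_1d_l$ with probability $1-o(1)$. The event
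\[
\cQ\cap\{T_l\ge cT\}\cap\{Z_l\le(1+\eta)n_1d_l\}
\]
thus has $\PP_\mu$-probability at least $c/2$ for large $T$. It depends on the reward sequence of $e_l$ only through those $n_1$ entries. All other sources of randomness have the same law in both markets. Its $\PP_{\mu^l}$-probability is therefore at least $(c/2)e^{-(1+\eta)n_1d_l}$, which is at least a constant times $T^{-\kappa_l}$.

All $o(1)$ terms above concern only the reward sequences, so they are uniform over oracles.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the standard radii. Let $\cX_t$ be the event that the oracle returns at line~\ref{line:explore}, and let $\cC_t$ be the event that $E_t$ is accurate in $\theta(t)$. Put $\cB_t=\cX_t^c\cap\cC_t\cap\{A(t)\notin\cM(\mu)\}$. Then
\begin{equation}\label{eq:split}
U(T)\le\sum_{t=1}^T\PP(\cX_t)+\sum_{t=1}^T\PP(\cC_t^c)+\sum_{t=1}^T\PP(\cB_t).
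\end{equation}

\paragraph{The first term in \eqref{eq:split}.}
Each occurrence of $\cX_t$ increases a counter that is below $\log^2T$. Hence, on every sample path,
\begin{equation}\label{eq:Lambda}
\sum_{t=1}^T\bOne{\cX_t}\le\Lambda:=NK\lceil\log^2T\rceil .
\end{equation}

\paragraph{The second term in \eqref{eq:split}.}
By Lemma~\ref{lem:odds} and \eqref{eq:radii}, this term is at most $NK\,C_\Delta$, where
\[
C_\Delta=\frac{72}{\Delta^3}\sum_{t\ge1}\exp\Big(-\frac29\Delta^2\log^2t\Big)<\infty .
\]

\paragraph{The third term in \eqref{eq:split}.}
Let $p_t=\min_e\Pi_e^t(I_e)$ and $W=1+\sum_eW_e$. Then $1/p_t\le W$ and $\EE W\le73NK/\Delta^3$. We claim that
\begin{equation}\label{eq:key}
\PP_t(\cB_t)\le(2NK/p_t)^r\,\PP_t(\cX_t).
\end{equation}

Condition on the history, define $u_e$ by $\Pi_e^t([u_e,1])=p_t/2$, and write $\theta=\theta(t)$. Suppose that $\cB_t$ occurs. Then every matching in $\cM(\theta)$ lies in $E_t$, and $m=A(t)$ is blocked under $\mu$ by some pair $(i,j)$. We may take $j$ among the $N$ best arms of $i$. Indeed, if $m(i)$ is one of these arms then so is $j$, and otherwise one of these arms is unmatched. Hence the window $I_{i,j}$ lies above the accurate value $\theta_{i,m(i)}$. Since $(i,j)$ does not block $m$ under $\theta$, it is inaccurate and so lies outside $E_t$. It follows that $b_t(m)\ge p_t$.

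The oracle minimizes $b_t$, so $b_t(m')\ge p_t$ for every $m'\in\cM(\theta)$. Thus every such $m'$ has a pair $(i',j')\notin E_t$ with $j'$ open to $i'$ and $u_{i',j'}>\theta_{i',m'(i')}$. Let $\theta^+$ equal $\theta$ on $E_t$ and $\max\{\theta_e,u_e\}$ elsewhere. We have shown that $\cM(\theta)\cap\cM(\theta^+)=\emptyset$.

By Lemma~\ref{lem:short} below, there are a set $S$ of at most $r$ pairs outside $E_t$ and a matching $m^*\not\subseteq E_t$ such that $m^*$ is stable once the coordinates in $S$ are raised to their values in $\theta^+$. Remove from $S$ the pairs outside $m^*$ and the pairs with $\theta_e\ge u_e$. By Lemma~\ref{lem:facts}(c), this keeps $m^*$ stable. The remaining set $S$ is nonempty because $\cX_t$ fails. Again by Lemma~\ref{lem:facts}(c), $m^*$ is stable whenever the coordinates $e\in S$ take any values of at least $u_e$.

For a fixed $S$, let $G_S$ be the event that every such replacement of the coordinates in $S$ gives a profile with a stable matching not contained in $E_t$. This event depends only on the coordinates outside $S$. By independence, $\PP_t(G_S)(p_t/2)^{|S|}\le\PP_t(\cX_t)$. We have shown that $\cB_t$ is contained in the union of the events $G_S$ with $1\le|S|\le r$. There are at most $(NK)^r$ of them, which proves \eqref{eq:key}.

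Let $V=\sum_{t\le T}\PP_t(\cX_t)$. A probability is at most its $r$-th root, so \eqref{eq:key} and H\"older's inequality give
\[
\sum_{t=1}^T\PP_t(\cB_t)\le2NKW\sum_{t=1}^T\PP_t(\cX_t)^{1/r}\le2NKW\,T^{1-1/r}V^{1/r}.
\]
The conditional expectation of $e^{-\bOne{\cX_t}}$ is at most $e^{-\PP_t(\cX_t)/2}$. Hence $\EE\exp(V/2-\sum_{t\le T}\bOne{\cX_t})\le1$. By \eqref{eq:Lambda} and Markov's inequality, $\PP(V>2\Lambda+2\log T)\le1/T$. On this event we bound $\sum_t\PP_t(\cB_t)$ by $T$. Therefore
\[
\sum_{t=1}^T\PP(\cB_t)\le\frac{146(NK)^2}{\Delta^3}\,T^{1-1/r}(2\Lambda+2\log T)^{1/r}+1 .
\]
For $T\ge3$ we have $1\le\log^2T\le T$ and $2\Lambda+2\log T\le6NK\log^2T$. Adding the three terms proves the theorem. \qed

\medskip
The following statement about stable matchings is the source of the number $r$.

\begin{lemma}\label{lem:short}
Let $E$ be a set of pairs, and let $\theta\le\theta^+$ be profiles that agree on $E$. For a set $S$ of pairs outside $E$, let $\theta^S$ equal $\theta^+$ on $S$ and $\theta$ elsewhere. Suppose that for every such $S$ with $|S|\le r$, all matchings in $\cM(\theta^S)$ are contained in $E$. Then $\cM(\theta)\cap\cM(\theta^+)\ne\emptyset$.
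\end{lemma}

\begin{proof}
Let $\cL=\cM(\theta)$, ordered as in Lemma~\ref{lem:facts}(a), and let $m_0$ be its top element. All matchings in $\cL$ lie in $E$. Comparisons between pairs of $E$ are the same in all the profiles considered.

Let $e=(i,j)\notin E$ and $m\in\cL$. Say that $m$ \emph{exposes} $e$ if $i$ prefers $j$ to $m(i)$ under $\theta^+$. Say that $m$ \emph{shields} $e$ if $j$ is not open to $i$ in $m$. Both properties pass from $m$ to all lower matchings. In a join or meet of two matchings, each participant has one of its two original partners. Hence each of the two properties, and each of their negations, is preserved by joins and meets. By the hypothesis and Lemma~\ref{lem:facts}(c),
\begin{equation}\label{eq:LS}
\cM(\theta^S)=\{m\in\cL:\ m\text{ shields every }e\in S\text{ that it exposes}\}\qquad\text{for }|S|\le r .
\end{equation}

If some matching in $\cL$ shields $e$, let $s(e)$ be the highest one. Then $m$ shields $e$ if and only if $m\le s(e)$. If no matching shields $e$, call $e$ \emph{terminal}. Call $e$ \emph{initial} if $m_0$ exposes it. Draw an arc $e\to e'$ between pairs outside $E$ when $s(e)$ exists and exposes $e'$.

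Suppose that no terminal pair is reachable from an initial pair, where paths of length zero are allowed. Let $m$ be the meet of $m_0$ and all $s(e)$ with $e$ reachable. Every pair exposed by $m$ is exposed by one of these matchings. It is therefore reachable, and so it is shielded by $m$. Hence $m\in\cM(\theta^+)$, as required.

Otherwise, let $e_1\to\cdots\to e_k$ be a shortest path from an initial pair to a terminal pair. We derive a contradiction by counting players. Put $m_l=s(e_l)$ for $1\le l<k$. Then $m_{l-1}$ exposes $e_l$. Since the path is shortest,
\begin{equation}\label{eq:shortest}
m_a\text{ does not expose }e_l\qquad\text{for }0\le a<l-1 .
\end{equation}
By \eqref{eq:LS}, for $|S|\le r$ and $m\in\cM(\theta^S)$,
\begin{equation}\label{eq:propagate}
e_l\in S\ \text{ and }\ m\le m_{l-1}\quad\Longrightarrow\quad l<k\ \text{ and }\ m\le m_l .
\end{equation}
If $k\le r$, then \eqref{eq:propagate} with $S=\{e_1,\ldots,e_k\}$ shows that $\cM(\theta^S)$ is empty, which is impossible. So $k\ge r+1$.

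Let $1\le l<k$. Since $m_l$ exposes $e_{l+1}$, \eqref{eq:shortest} gives $m_l\ne m_0$. Let $m_l^+$ be the meet of all matchings strictly above $m_l$. None of these shields $e_l$, so neither does $m_l^+$, and thus $m_l^+>m_l$. Let $P_l$ be the set of players with different partners in $m_l$ and $m_l^+$. The two matchings use the same arms, so $|P_l|\ge2$. If $m\in\cL$ and $m\not\le m_l$, then $m\vee m_l\ge m_l^+$. Together with the opposition of interests in Lemma~\ref{lem:facts}(a), this gives
\begin{equation}\label{eq:above}
i\in P_l\ \text{ and }\ m\not\le m_l\quad\Longrightarrow\quad i\text{ prefers }m(i)\text{ to }m_l(i),\text{ and }m_l(i)\text{ is open to }i\text{ in }m .
\end{equation}

\emph{Step 1: $P_a\cap P_b=\emptyset$ whenever $1\le a<b<k$ and $b-a\le r$.}
Suppose that $i\in P_a\cap P_b$. The matching $m_b$ exposes $e_{b+1}$ and $m_a$ does not, so $m_a\not\le m_b$. By \eqref{eq:above}, $i$ prefers $j=m_a(i)$ to $m_b(i)$.

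Let $S=\{e_{a+1},\ldots,e_b\}$. The lattice $\cM(\theta^S)$ contains $m_0$, which exposes no pair of $S$. It also contains the bottom of $\cL$, which shields all of them. Along a maximal chain of $\cM(\theta^S)$, choose consecutive matchings $m>m'$ with $m\not\le m_a$ and $m'\le m_a$. By \eqref{eq:propagate}, $m'\le m_b$, so $i$ prefers $j$ to $m'(i)$. By \eqref{eq:above}, $i$ prefers $m(i)$ to $j$, and $j$ is open to $i$ in $m$. This contradicts Lemma~\ref{lem:facts}(d) for the profile $\theta^S$.

\emph{Step 2: the player $i_1$ of $e_1$ belongs to none of $P_1,\ldots,P_r$.}
Suppose that $i_1\in P_l$ with $l\le r$, and let $S=\{e_1,\ldots,e_l\}$. By \eqref{eq:propagate}, every matching in $\cM(\theta^S)$ is at most $m_l$. By \eqref{eq:above}, it therefore gives $i_1$ an arm strictly worse than $m_0(i_1)$. By \eqref{eq:LS} and \eqref{eq:shortest}, the top of $\cM(\theta^{S\setminus\{e_1\}})$ is $m_0$. The two profiles differ only in the row of $i_1$. So at $\theta^S$, player $i_1$ gains by misreporting to player-proposing GS. This contradicts Lemma~\ref{lem:facts}(b).

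Steps 1 and 2 give $N\ge2r+1$. If $K>N$, this contradicts $r=\lceil N/2\rceil$.

\emph{Step 3: if $K=N$, then $N\ge2r+2$.}
If $k\ge r+2$, this follows from Step 1 applied to $P_1,\ldots,P_{r+1}$. Suppose that $k=r+1$. Let $S=\{e_2,\ldots,e_k\}$, and let $m$ be the output of arm-proposing GS at $\theta^S$. By \eqref{eq:propagate}, $m\not\le m_l$ for $1\le l\le r$. In particular $m$ does not shield $e_1$, so some arm is open to $i_1$. By \eqref{eq:above}, each player in $P_1\cup\cdots\cup P_r$ also has an open arm.

Now run arm-proposing GS one proposal at a time. Since $K=N$, it stops as soon as every player has received a proposal. The last player to receive a first proposal rejects no arm, so no arm is open to it in $m$. This player is different from the $2r+1$ players already found.

Step 3 contradicts $r=\lfloor N/2\rfloor$, and the proof is complete.
\end{proof}

\section{Proof of Theorem~\ref{thm:player}}\label{app:player}

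We use the standard radii, and $\cG$ is given by player-proposing GS. By Lemma~\ref{lem:dominate} below, a player can get an arm worse than its worst stable partner only if $A(t)$ contains an inaccurate pair or $\theta(t)$ is self-correcting. By Lemmas~\ref{lem:played} and~\ref{lem:correct} and by \eqref{eq:radii}, the expected number of such rounds is at most
\[
\frac98\cdot\frac{4N(N+2)\log T}{\Delta^2}+\frac{80NK}{\Delta^3}+\Big(\frac{152}{\Delta^3}\Big)^{NK}
\le\frac{5N(N+2)\log T}{\Delta^2}+2\Big(\frac6\Delta\Big)^{3NK}.
\]
Each of these rounds contributes at most one to the regret, and every other round contributes at most zero. \qed

\begin{lemma}\label{lem:dominate}
Let $m$ be the output of player-proposing GS at $\theta$. Suppose that $m$ is accurate and that $\theta$ is not self-correcting. Then there is $m'\in\cM(\mu)$ with $\mu_{i,m(i)}\ge\mu_{i,m'(i)}$ for all $i$.
\end{lemma}

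\begin{proof}
Let $O$ be the set of pairs $(i,j)$ such that $\theta_{i,j}$ lies above its window and $i$ prefers $j$ to $m(i)$ under $\theta$. These are the overestimated pairs whose proposals were rejected. Let $D$ be the set of all other inaccurate pairs. Since $\theta$ is not self-correcting, we can give $D$ accurate values so that the GS output $m'$ at the resulting profile $\theta'$ avoids $D$. If $D$ is empty, take $\theta'=\theta$.

Let $\theta''=\min\{\theta,\theta'\}$ coordinatewise. It is obtained from $\theta'$ by lowering pairs of $D$, so $m'\in\cM(\theta'')$ by Lemma~\ref{lem:facts}(c). It is also obtained from $\theta$ by lowering the overestimated pairs of $D$. Such a pair $(i,j)$ lies in neither $O$ nor $m$, so $i$ ranks $j$ below $m(i)$. Player-proposing GS never reaches that part of the list. Its output at $\theta''$ is therefore still $m$. By Lemma~\ref{lem:facts}(a), every player weakly prefers $m$ to $m'$ under $\theta''$. In particular $m'$ avoids $O$.

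Starting from $\theta'$, lower the pairs of $O$ to their true means. The resulting profile $\tilde\theta$ is accurate, and $m'$ remains stable. Hence $m'\in\cM(\mu)$. None of these operations changed the value of a pair in $m$ or $m'$. So under $\tilde\theta$, each player $i$ weakly prefers $m(i)$ to $m'(i)$, which is among its $N$ best arms. The ordered lists of $N$ best arms are the same under $\tilde\theta$ and $\mu$, and the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:gs}}\label{app:gs}

\paragraph{Part (a).}
Use the radius $\eps$ for all pairs. Every value above $1-\eps$ is then inaccurate. Let $\mathcal{J}_t$ be the event that $A(t)$ contains an inaccurate pair. By Lemma~\ref{lem:played}, $\sum_{t\le T}\PP(\mathcal{J}_t)=O(\log T)$.

Fix $e=(i,j)$. Let $\mathcal{O}_{e,t}$ be the event that, for some value $z$ of coordinate $e$ and with all other coordinates as in $\theta(t)$, arm $j$ is open to $i$ in the output $m_z$ of arm-proposing GS. This event does not depend on $\theta_e(t)$.

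We claim that $\mathcal{O}_{e,t}$ and $\theta_e(t)>1-\eps$ together imply $\mathcal{J}_t$. Otherwise $i$ prefers $j$ to its arm in $A(t)$, so $j$ prefers its partner in $A(t)$ to $i$. Then $A(t)$ is stable for every value of coordinate $e$, including $z$. It gives $j$ a better outcome than $m_z$ does, which contradicts the optimality of $m_z$ for the arms.

Let $n=\lfloor\log T/(2\log(1/\eps))\rfloor$. If $N_e(t)<n$, then Lemma~\ref{lem:beta} gives $\PP_t(\theta_e(t)>1-\eps)\ge\eps^{n}\ge T^{-1/2}$. By the claim and independence,
\[
\sum_{t=1}^T\PP\big(\mathcal{O}_{e,t},\,N_e(t)<n\big)\le\sqrt T\sum_{t=1}^T\PP(\mathcal{J}_t)=O(\sqrt T\log T).
\]
By Lemma~\ref{lem:odds},
\[
\sum_{t=1}^T\PP\big(\theta_e(t)\notin I_e,\,N_e(t)\ge n\big)\le9\eps^{-3}Te^{-8n\eps^2/9}=O(T^{1-c}).
\]
In an unstable round outside $\mathcal{J}_t$, any true blocking pair $e$ is inaccurate and satisfies $\mathcal{O}_{e,t}$. Since $c<1/2$, summing over $e$ proves (a).

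\paragraph{Part (b).}
Use the markets of Appendix~\ref{app:lower} with $N=3$, $K=4$ and $r=2$, and windows of radius $\eta$. At an accurate profile, Lemma~\ref{lem:chain}(d) leaves two candidates for a stable matching. The matching $F_1\cup H_2$ gives every player its favorite arm. The matching $F_1\cup F_2$ gives every matched arm its favorite player, and no player prefers the free arm $a_2$ to its partner. So both are stable. Player-proposing GS returns the first, which is counted by $T_1$. Arm-proposing GS returns the second, which is counted by $T_2$. Let $l=1$ if players propose and $l=2$ if arms propose.

Take $\delta_l=\delta$, $\delta_{3-l}=0.05$ and $\eta=\delta^2$. As $\delta\to0$, the quantity $h$ stays bounded away from zero and $d_l\to0$. Fix $\delta$ with $\kappa_l<\gamma$.

Under $\mu$, there is a constant $C_1\ge1$ such that $\prod_e(1+W_e)\le C_1$ with probability at least $0.9$. On this event, $\PP_t(\theta(t)\text{ is accurate})\ge1/C_1$ for every $t$. By the Azuma--Hoeffding inequality, $T_l\ge T/(2C_1)$ with probability at least $0.9-o(1)$. Both parts of Lemma~\ref{lem:transfer}, with the constant $1/(2C_1)$, now give $\EE_{\mu^l}T_l=\Omega(T^{1-\gamma})$.

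For $l=1$, this is the claimed bound on instability. For $l=2$, consider a stable matching under $\mu^2$. Player $x_1$ holds $b_1$, since they rank each other first. Player $x_2$ does at least as well as $a_2$, so it does not hold $b_2$. Hence $w_2$ holds $b_2$, and then $x_2$ holds $a_1$. The only stable partner of $x_2$ is thus its favorite arm, and its regret is at least $0.4\,\EE_{\mu^2}T_2$. \qed

\paragraph{The example of \citet{kong2022}.}
Appendix~E of that paper argues for linear regret on the ground that player $p_1$ never observes arm $a_2$ after misranking it. In their market, however, $a_2$ ranks $p_1$ first. The two are therefore matched whenever $a_2$ has the largest of $p_1$'s samples. By part (a), the regret in that example is sublinear for every choice of means below one. Part (b) supports their qualitative conclusion that this algorithm can be far worse than UCB.

\section{Technical Lemmas}\label{app:tech}

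\begin{lemma}[Stable matchings]\label{lem:facts}
Fix a profile $\theta$. For $m,m'\in\cM(\theta)$, write $m\ge m'$ if every player weakly prefers $m$.
\begin{enumerate}
\item[(a)] $\cM(\theta)$ is a nonempty lattice whose elements all match the same arms. In $m\vee m'$, each player has the better of its two partners and each matched arm has the worse. In $m\wedge m'$ the reverse holds. Player-proposing GS returns the top element and arm-proposing GS returns the bottom. If $(i,j)\in m\setminus m'$, then one of $i,j$ strictly prefers $m$ and the other strictly prefers $m'$.
\item[(b)] Under player-proposing GS, no player can obtain a better arm by changing only its own ranking.
\item[(c)] A stable matching $m$ remains stable if coordinates in $m$ are raised and coordinates outside $m$ are lowered. It gives each player one of its $N$ best arms, and $\cM(\theta)$ depends only on the players' ordered lists of $N$ best arms.
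\item[(d)] Suppose that $m>m'$ with no stable matching strictly between them, and that $m(i)\ne m'(i)$. Then $m'(i)$ is the favorite arm of $i$ among those open to $i$ in $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is classical; see \citet[Chapter~2]{roth1990}. Part (b) is the theorem of \citet{dubins1981}; see also \citet[Chapter~4]{roth1990}.

For (c), the stated changes can only shrink the set of arms that $i$ prefers to $m(i)$. By stability all these arms are held by other players, so there are at most $N-1$ of them. This set is therefore determined by the list of $N$ best arms.

Part (d) is a basic property of rotations \citep{gusfield1989}, and we recall its proof. Call a player \emph{moved} if its partners in $m$ and $m'$ differ. For a moved player $i$, the arm $m'(i)$ is open to $i$ in $m$ by (a). Let $\sigma(i)$ be its favorite open arm in $m$. This arm is worse than $m(i)$ and at least as good as $m'(i)$. By stability of $m'$, the arm $\sigma(i)$ holds in $m'$ either $i$ or a player it prefers to $i$. So it is also matched in $m$, to a moved player $\nu(i)$.

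Take a cycle of the map $\nu$, and obtain $m''$ from $m$ by giving each player $i$ on the cycle the arm $\sigma(i)$. No arm becomes worse off, so an arm that is open to a player in $m''$ was open to it in $m$. Players off the cycle are in no blocking pair because $m$ is stable. Players on the cycle are in none by the choice of $\sigma$. Thus $m''$ is stable and $m>m''\ge m'$, which forces $m''=m'$.
\end{proof}

\begin{lemma}[Beta tails]\label{lem:beta}
Let $X\sim\Beta(1+s,1+n-s)$ for integers $0\le s\le n$. Then $\PP(X>y)\ge(1-y)^{n+1}$ for $y\in[0,1]$. If $s\le nx$ and $0\le x\le y\le1$, then $\PP(X>y)\le e^{-2n(y-x)^2}$.
\end{lemma}

\begin{proof}
We have $\PP(X>y)=\PP(\mathrm{Binomial}(n+1,y)\le s)$; see \citet{agrawal2012}. The first bound keeps only the outcome zero. The second is Hoeffding's inequality.
\end{proof}

\begin{lemma}[Posterior odds]\label{lem:odds}
For every pair $e$ with radius $\eps=\eps_e\le1/2$ and every integer $n'\ge0$,
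\[
\EE\sum_{n\ge n'}\omega_{e,n}\le9\eps^{-3}e^{-8n'\eps^2/9}.
\]
The same bound holds for $\PP(\theta_e(t)\notin I_e,\,N_e(t)\ge n')$, for every round $t$ and every oracle.
\end{lemma}

\begin{proof}
Let $L(x)$ be the likelihood of the first $n$ rewards under mean $x$. The density of $\Pi_{e,n}$ is proportional to $L$. We bound the contribution of the upper tail, which is zero unless $\mu_e+\eps<1$. Let $J=[\mu_e+\eps/3,\mu_e+2\eps/3]$. For $x\in[\mu_e+\eps,1]$ and $y\in J$,
\[
\EE\frac{L(x)}{L(y)}=\Big(\frac{\mu_ex}y+\frac{(1-\mu_e)(1-x)}{1-y}\Big)^n=\Big(1-\frac{(x-y)(y-\mu_e)}{y(1-y)}\Big)^n\le e^{-8n\eps^2/9},
\]
since $(x-y)(y-\mu_e)\ge2\eps^2/9$. The Cauchy--Schwarz inequality gives $(\int_JL)^{-1}\le|J|^{-2}\int_JL^{-1}$. Hence
\[
\EE\,\frac{\int_{\mu_e+\eps}^1L}{\int_{I_e}L}\le\frac1{|J|^2}\int_{\mu_e+\eps}^1\int_J\EE\frac{L(x)}{L(y)}\,dy\,dx\le\frac3\eps e^{-8n\eps^2/9}.
\]
The lower tail is symmetric, so $\EE\omega_{e,n}\le(6/\eps)e^{-8n\eps^2/9}$. Summing over $n$ and using $(1-e^{-a})^{-1}\le1+1/a$ proves the first claim. For the second, note that $\PP_t(\theta_e(t)\notin I_e)\le\omega_{e,N_e(t)}$.
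\end{proof}

\begin{lemma}[Inaccurate plays]\label{lem:played}
For every oracle and every pair $e$,
\[
\EE\sum_{t=1}^T\bOne{e\in A(t),\ \theta_e(t)\notin I_e}\le\frac{9\log T}{8\eps_e^2}+\frac{10}{\eps_e^3}.
\]
\end{lemma}

\begin{proof}
Let $n'=\lceil9\log T/(8\eps_e^2)\rceil$. At most $n'$ plays of $e$ have $N_e(t)<n'$. By Lemma~\ref{lem:odds}, the case $N_e(t)\ge n'$ contributes at most $9\eps_e^{-3}/T$ for each $t$.
\end{proof}

\begin{lemma}[Self-correcting samples]\label{lem:correct}
If the oracle always returns an element of $\cG(\theta(t))$, then
\[
\EE\sum_{t\ge1}\bOne{\theta(t)\text{ is self-correcting for }\cG}\le\prod_e\frac{19}{\eps_e^3}.
\]
\end{lemma}

\begin{proof}
Fix a nonempty set $D$ of pairs. Let $\mathcal{D}_t$ be the event that, for every replacement of the coordinates of $\theta(t)$ in $D$ by accurate values, all matchings allowed by $\cG$ meet $D$. This event depends only on the coordinates outside $D$. By independence of the samples,
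\begin{align*}
\PP_t(\mathcal{D}_t,\ \text{every pair of $D$ is inaccurate})
&=\PP_t(\mathcal{D}_t,\ D\text{ is accurate})\prod_{f\in D}\omega_{f,N_f(t)}\\
&\le\sum_{e\in D}\PP_t(e\in A(t))\prod_{f\in D}\omega_{f,N_f(t)} .
\end{align*}
Sum over $t$ and take expectations. The result is at most
\[
\sum_{e\in D}\EE\Big[\prod_{f\in D\setminus\{e\}}W_f\ \sum_{t\ge1}\bOne{e\in A(t)}\,\omega_{e,N_e(t)}\Big]
\le|D|\prod_{f\in D}\EE W_f\le\prod_{f\in D}\frac{18}{\eps_f^3}.
\]
The first inequality holds because $N_e(t)$ increases with every play of $e$ and the $W_f$ are independent. The second uses Lemma~\ref{lem:odds} and $|D|\le2^{|D|}$. Summing over $D$ gives at most $\prod_e(1+18\eps_e^{-3})\le\prod_e19\eps_e^{-3}$.
\end{proof}

\end{document}
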